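\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Worst-Case Cost of Likelihood Ratio Tests in Distributed Detection under Secrecy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much a detection network can lose by using likelihood ratio tests (LRTs) as its one-bit quantizers, when the Kullback-Leibler (KL) divergence at the fusion center (FC) is maximized under a bound on the KL divergence at an eavesdropper (Eve). The links are arbitrary binary-input channels, and the observations have finite KL divergence. For one sensor whose detection probability is at least its false-alarm probability, we express the worst-case loss exactly through the ratio of the Fisher informations of the two links. The loss is absent if and only if this ratio is quasi-convex, and it can be arbitrarily large even when Eve's channel is a degraded version of the FC's. We then show that LRTs are optimal against every degraded Eve if and only if the FC's channel is equivalent to a binary-output channel with erasures. Finally, for identical sensors sharing a fixed tolerance, we prove that time-shared LRTs of suitable polarity attain at least the fraction $\max_{0<y<1}2y^2/\log\frac{1}{1-y}=0.8145\ldots$ of the optimum as the network grows. This holds for every pair of channels, and the constant cannot be improved.
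\end{abstract}

\begin{IEEEkeywords}
Distributed Detection, Eavesdroppers, Likelihood Ratio Tests, Kullback-Leibler Divergence, Fisher Information, Artificial Noise.
\end{IEEEkeywords}

\section{Introduction}

The design of a distributed detection network usually begins by restricting each sensor to a likelihood ratio test (LRT), which leaves only thresholds to be chosen. Without an eavesdropper, convexity justifies this step: the Kullback-Leibler (KL) divergence at the fusion center (FC) is maximized at an extreme point of the set of achievable operating points, and every such point is an LRT \cite{Tsitsiklis}. A bound on the KL divergence at an eavesdropper (Eve) removes part of this set and creates new extreme points, at which the sensor deliberately adds noise to its decision. In this paper, we ask for which channels such noise is useful, and how large its benefit can be.

Nadendla, Chen and Varshney \cite{NCV} conjectured that LRTs remain optimal under this constraint when Eve has the noisier channel. Nadendla and Varshney \cite{NV} gave a positive answer for binary symmetric channels (BSCs), by computing the second derivative of the sensor's divergence along Eve's constraint curve. Li \emph{et al.} \cite{Li} obtained optimality of LRTs in a Bayesian two-sensor network in which Eve intercepts one decision. Guo \emph{et al.} \cite{Guo15,Guo18} studied the ratio of the divergences at the FC and Eve. They showed that it can be made arbitrarily large when the FC's links are noiseless, Eve's links are noisy and the log-likelihood ratio is unbounded. Random bit flips have also been used as a cipher whose parameters are hidden from Eve \cite{Survey,ZhangWang}. In our setting, Eve knows the entire design.

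Two results on wiretap channels are also related. Csisz\'ar and K\"orner \cite{CK} and Ozel and Ulukus \cite{OU} showed that a noisy prefix channel is unnecessary for coded transmission when the main channel is more capable than Eve's, and in particular when Eve's channel is degraded. Makur and Polyanskiy \cite{MP} showed that the less noisy order is determined by $\chi^2$-divergences, which for binary inputs amounts to comparing two Fisher informations pointwise. Together with \cite{NV}, these results suggest that a sufficient channel advantage should make LRTs optimal.

We show that this is not so. What matters is the shape of the Fisher information ratio, and not its size. For sample-by-sample binary quantizers, arbitrary binary-input channels and observations of finite KL divergence, we obtain three results.
\begin{enumerate}
\item In the single-sensor problem of \cite{NV}, with the polarity convention of that paper, the worst-case gain over LRTs equals the relative height of the most prominent peak of the Fisher information ratio (Theorem~\ref{thm:gain}). This contains the result for BSCs with a noisier Eve, and it also settles Gaussian links.
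\item LRTs are optimal against all degraded eavesdroppers exactly when the FC receives hard decisions, possibly with erasures (Theorem~\ref{thm:dich}). If ``noisier'' is read as ``degraded'', the conjecture of \cite{NCV} is therefore true for these FC channels and false for every other one.
\item When a growing number of identical sensors share a fixed tolerance, and time sharing and both polarities are allowed, LRTs retain a fraction $0.8145\ldots$ of the optimum. This constant is sharp (Theorem~\ref{thm:const}).
\end{enumerate}

Section~\ref{sec:model} describes the model and the two design problems. Section~\ref{sec:single} treats one sensor and gives examples, and Section~\ref{sec:network} treats networks with a shared tolerance. Section~\ref{sec:conclusion} concludes the paper. Three computations are deferred to the appendices.

\section{System Model and Problem Formulation}\label{sec:model}

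Each sensor observes i.i.d.\ samples with law $P_0$ under $H_0$ and $P_1$ under $H_1$, independently of the other sensors given the hypothesis. Throughout the paper, an \emph{observation model} is a pair with
\[
0<D(P_0\|P_1)<\infty ,
\]
and logarithms are natural. A quantizer is a measurable function $\gamma$ with values in $[0,1]$, which gives the probability of sending the bit $1$. Its operating point is $(x,y)=(\E_0\gamma,\E_1\gamma)$.

The set $\Gamma$ of operating points is compact, convex and symmetric about $(\frac12,\frac12)$, and each point $(s,s)$ with $0<s<1$ lies in its interior. Its boundary $\partial\Gamma$ consists of two arcs from $(0,0)$ to $(1,1)$. By the Neyman-Pearson lemma, the upper arc is traced by the LRTs, where randomization is permitted when the likelihood ratio equals the threshold. The lower arc is traced by the same tests with the output complemented, which we call LRTs of \emph{reversed polarity}. Every point of $\Gamma$ lies on a segment joining $\partial\Gamma$ to $(\frac12,\frac12)$, and so it is produced by an LRT followed by a random bit flip \cite[Appendix A]{NV}. The gain over LRTs is thus the value of such flips.

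Let $d(x,y)$ be the KL divergence between Bernoulli laws with parameters $x$ and $y$. Finiteness of $D(P_0\|P_1)$ has two consequences:
\begin{align}
&(x,y)\in\Gamma \text{ and } y\in\{0,1\}\quad\Longrightarrow\quad x=y, \label{eq:edge}\\
&d(x,y)\to0 \quad\text{as } (x,y)\to(1,1) \text{ within } \Gamma. \label{eq:corner}
\end{align}
The first holds because $P_0\ll P_1$. For the second, the log-sum inequality bounds $(1-x)\log\frac{1-x}{1-y}$ from above by $\E_0[(1-\gamma)\log\frac{dP_0}{dP_1}]$. This tends to zero with $\E_0(1-\gamma)$, since the logarithm is $P_0$-integrable.

A channel is a pair of distinct laws $W_0,W_1$ on an arbitrary output space. If the input equals $1$ with probability $s$, the output has law $W_s=(1-s)W_0+sW_1$. We abbreviate
\[
\sigma=2s-1,\qquad v=s(1-s).
\]
The density of $W_s$ with respect to $W_{1/2}$ is $1+\beta\sigma$. Here $\beta\in[-1,1]$ is the conditional mean of $2U-1$ given the output, for a uniform input bit $U$. The Fisher information about $s$ is
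\begin{equation}\label{eq:J}
J(s)=\E\left[\frac{4\beta^2}{1+\beta\sigma}\right],\qquad 0<s<1,
\end{equation}
where the expectation is under $W_{1/2}$. The next lemma collects standard properties of $J$; see \cite{MP,NS,OP} for such representations and their use in comparing channels. A proof is included in Appendix~\ref{app:J}.

\begin{lemma}\label{lem:J}
Every channel has the following properties.
\begin{enumerate}
\item $J$ is positive and real analytic, $sJ(s)$ is strictly increasing, and $(1-s)J(s)$ is strictly decreasing.
\item The output divergence is continuous on $[0,1]\times(0,1)$, where it is given by
\begin{equation}\label{eq:rep}
D(W_x\|W_y)=\int_x^y(s-x)J(s)\,ds .
\end{equation}
\item $1/J$ is concave. If $\beta\in[\beta_-,\beta_+]$ almost surely, then $(1+\beta_-\sigma)(1+\beta_+\sigma)J$ is concave. In particular, $vJ$ is concave.
\end{enumerate}
\end{lemma}

We write $D_{FC},D_E$ for the output divergences of the FC's and Eve's channels, and $J_{FC},J_E$ for their Fisher informations. The divergences are the Stein exponents of the two receivers. They are convex in $(x,y)$ and are at most $d(x,y)$. The \emph{Fisher information ratio} is
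\[
R(s)=J_{FC}(s)/J_E(s).
\]
By \eqref{eq:rep}, at every point of $\Gamma$ with $x\ne y$,
\begin{equation}\label{eq:avg}
\frac{D_{FC}(x,y)}{D_E(x,y)}=\frac{\int_x^y R(s)\,(s-x)J_E(s)\,ds}{\int_x^y(s-x)J_E(s)\,ds},
\end{equation}
which is a weighted average of $R$ over the interval between $x$ and $y$.

Our first problem is Problem 2 of \cite{NV} with general channels. It also describes $N$ identical sensors that use a common quantizer, after the tolerance is divided by $N$.

\begin{problem}\label{prob:single}
For $\alpha>0$, let
\[
V(\alpha)=\sup\{D_{FC}(x,y):(x,y)\in\Gamma,\ y\ge x,\ D_E(x,y)\le\alpha\},
\]
and define $V^L(\alpha)$ in the same way with $\partial\Gamma$ in place of $\Gamma$. For given channels, find the supremum $G$ of $V(\alpha)/V^L(\alpha)$ over all observation models and all $\alpha>0$.
\end{problem}

The restriction $y\ge x$ is the polarity convention of \cite{NV}. It has no effect when both channels are symmetric. Our second problem drops this restriction and lets the sensors divide the tolerance freely.

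\begin{problem}\label{prob:network}
Consider $N$ sensors with the same observation model and the same pair of channels. Each sensor time-shares among finitely many points of $\Gamma$ according to a public schedule; the point $(0,0)$ represents an idle sensor. Divergences are averaged over time and summed over sensors. Let $\mathcal V_N(\alpha)$ be the supremum of the FC's total divergence when Eve's total divergence is at most $\alpha>0$. Let $\mathcal V^L_N(\alpha)$ be the same supremum when only points of $\partial\Gamma$ are used. Compare $\mathcal V^L_N(\alpha)$ with $\mathcal V_N(\alpha)$.
\end{problem}

We repeatedly use the simplest case of the sign-change argument of total positivity \cite{Karlin}.

\begin{lemma}\label{lem:cross}
Let $h$ be integrable on a compact interval, with $h\le0$ to the left of a point $s_0$ and $h\ge0$ to its right. If $\int h\ge0$, then $\int\phi h\ge0$ for every bounded, nonnegative and nondecreasing $\phi$.
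\end{lemma}
\begin{proof}
Integrate the inequality $\phi h\ge\phi(s_0)h$.
\end{proof}

\section{Cost of Likelihood Ratio Tests at a Single Sensor}\label{sec:single}

Following \cite{NV}, we move the operating point along a level curve of $D_E$. Equation \eqref{eq:rep} allows us to do this with a single differentiation.

\begin{prop}\label{prop:level}
Let $S$ be continuous and quasi-convex on $(0,1)$. Suppose that $u<Y(u)<1$ and $D_E(u,Y(u))=\alpha$ for all $u$ in an open interval $I\subset(0,1)$. Then
\[
F(u)=\int_u^{Y(u)}(s-u)S(s)J_E(s)\,ds
\]
is quasi-convex on $I$.
\end{prop}
\begin{proof}
The function $D_E(u,\cdot)$ is strictly increasing on $(u,1)$. By the implicit function theorem, $Y$ is continuously differentiable and
\[
Y'(u)=\frac{\int_u^{Y(u)}J_E(s)\,ds}{(Y(u)-u)\,J_E(Y(u))}>0 .
\]
It follows that
\begin{equation}\label{eq:Fprime}
F'(u)=\int_u^{Y(u)}\big[S(Y(u))-S(s)\big]J_E(s)\,ds .
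\end{equation}
It suffices to show that $F'(u)>0$ implies $F'(\tilde u)\ge0$ for every $\tilde u>u$. Put $y=Y(u)$ and $\tilde y=Y(\tilde u)$.

Since $F'(u)>0$, some $s_0<y$ has $S(s_0)<S(y)$. Quasi-convexity then forces $S$ to be nondecreasing on $[y,1)$. Hence the part of the integral for $F'(\tilde u)$ over $[\max(\tilde u,y),\tilde y]$ is nonnegative. If $\tilde u<y$, the remaining part is at least
\[
\int_{\tilde u}^{y}\big[S(y)-S(s)\big]J_E(s)\,ds .
\]
The set $\{s\in[u,y]:S(s)\le S(y)\}$ is an interval ending at $y$. So this integrand can change sign on $[u,y]$ only from negative to nonnegative, and its integral over $[u,y]$ is $F'(u)>0$. Lemma~\ref{lem:cross}, with $\phi$ the indicator of $[\tilde u,y]$, completes the proof.
\end{proof}

We measure the failure of $R$ to be quasi-convex by
\begin{equation}\label{eq:kappa}
\kappa=\sup_{0<a\le b\le c<1}\ \frac{R(b)}{\max\{R(a),R(c)\}}\ \in[1,\infty].
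\end{equation}

\begin{thrm}\label{thm:gain}
For every pair of binary-input channels, the following statements hold.
\begin{enumerate}
\item Suppose that $\kappa<\infty$. For every observation model and every $A\in\Gamma$, there is a point $A'\in\partial\Gamma$ on the same side of the diagonal with
\[
D_E(A')=D_E(A),\qquad D_{FC}(A')\ge D_{FC}(A)/\kappa .
\]
\item The answer to Problem~\ref{prob:single} is $G=\kappa$. In particular, $V(\alpha)=V^L(\alpha)$ for all observation models and all $\alpha>0$ if and only if $R$ is quasi-convex.
\end{enumerate}
\end{thrm}

\begin{proof}
\emph{Part 1.} If $A$ lies on the diagonal, take $A'=(0,0)$, and if $A\in\partial\Gamma$, take $A'=A$. Exchanging the two input labels leaves $\kappa$ and $\Gamma$ unchanged. We may therefore assume that $A=(x,y)$ is interior to $\Gamma$ and that $x<y$. Put $\alpha=D_E(A)$.

On $\{0\le x<y<1\}$, the function $D_E$ is continuous, strictly decreasing in $x$ and strictly increasing in $y$, and it tends to zero at the diagonal. Its level set through $A$ is therefore the graph of a continuous increasing function $Y$. This graph reaches the edge $x=0$ on the left, and it passes through every ordinate in $[y,1)$ on the right.

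The left branch thus meets $\partial\Gamma$ at a point $A_1=(x_1,Y(x_1))$. If the right branch stayed in $\Gamma$, it would converge to $(1,1)$ by \eqref{eq:edge}. This contradicts \eqref{eq:corner}, because $d\ge D_E=\alpha$ along the branch. So the right branch meets $\partial\Gamma$ at a point $A_2=(x_2,Y(x_2))$ with $Y(x_2)<1$.

Now define
\[
S(s)=\max\Big\{\inf_{0<a\le s}R(a),\ \inf_{s\le c<1}R(c)\Big\}.
\]
This function is continuous. It is quasi-convex, being the maximum of a nonincreasing and a nondecreasing function, and it satisfies $S\le R\le\kappa S$. The corresponding $F$ of Proposition~\ref{prop:level} is continuous on $[x_1,x_2]$, since its integrand is at most $sJ_{FC}(s)$, which is bounded on $(0,Y(x_2)]$. Therefore
\[
D_{FC}(A)\le\kappa F(x)\le\kappa\max\{F(x_1),F(x_2)\}\le\kappa\max\{D_{FC}(A_1),D_{FC}(A_2)\}.
\]

\emph{Part 2.} Part 1 gives $G\le\kappa$. For the converse, fix $0<a<b<c<1$. For small $\alpha$, there are points $A_u=(u,Y(u))$, $u\in\{a,b,c\}$, with $u<Y(u)<1$ and $D_E(A_u)=\alpha$. Let $\ell_0$ be the line through $(0,0)$ and $A_a$, and let $\ell_1$ be the line through $(1,1)$ and $A_c$. Their slopes lie in $(1,\infty)$ and $(0,1)$ respectively, so they meet at a point $(z_0,z_1)$ with $0<z_0<z_1<1$. Take $P_i$ to be Bernoulli with parameter $z_i$. The part of $\Gamma$ above the diagonal is then the triangle bounded by $\ell_0$, $\ell_1$ and the diagonal.

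The point $A_b$ lies in this triangle. Indeed, $D_E$ is convex and vanishes at the origin, so $D_E(\frac abA_b)\le\alpha$. This gives $\frac abY(b)\le Y(a)$, which means that $A_b$ lies on or below $\ell_0$. The same argument from $(1,1)$ applies to $\ell_1$.

By convexity again, $D_E>\alpha$ on the part of $\ell_0$ to the right of $A_a$ and on the part of $\ell_1$ to the left of $A_c$. Every feasible LRT thus lies between $(0,0)$ and $A_a$, or between $A_c$ and $(1,1)$. Convexity of $D_{FC}$ now gives
\[
\frac{V(\alpha)}{V^L(\alpha)}\ge\frac{D_{FC}(A_b)}{\max\{D_{FC}(A_a),D_{FC}(A_c)\}}.
\]
As $\alpha\to0$, we have $Y(u)\to u$, and hence $D_{FC}(A_u)/\alpha\to R(u)$ by \eqref{eq:avg}. Since also $G\ge1$, we conclude that $G\ge\kappa$.
\end{proof}

Part 1 preserves Eve's divergence, so it can be applied to each sensor and each time slot separately. In a network of non-identical sensors and channels, as in \cite[Problem 1]{NV}, LRTs therefore lose at most the largest of the factors $\kappa$ of the individual sensors.

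\subsection{Illustrative Examples}

A channel is symmetric if $\beta$ and $-\beta$ have the same law. In this case \eqref{eq:J} becomes
\begin{equation}\label{eq:sym}
J=\E\left[\frac1{v+k}\right],\qquad \frac1k=\frac{4\beta^2}{1-\beta^2}=e^L+e^{-L}-2,
\end{equation}
where $L$ is the log-likelihood ratio of the channel output. For two symmetric channels, $R$ is a function of $v$, and it is quasi-convex in $s$ exactly when it is nonincreasing in $v$. A BSC with crossover probability $\rho$ has $k=\rho(1-\rho)/(1-2\rho)^2$. By a \emph{Gaussian link} with separation $\Delta>0$, we mean the channel with output laws $\mathcal N(\pm\Delta/2,1)$.

\begin{cor}\label{cor:examples}
\leavevmode
\begin{enumerate}
\item For two BSCs with $\rho_{fc},\rho_e\in[0,\frac12)$, we have $G=1$ if $\rho_{fc}\le\rho_e$. Otherwise,
\[
G=\frac{\rho_{fc}(1-\rho_{fc})}{\rho_e(1-\rho_e)}\in(1,\infty].
\]
\item For two Gaussian links, $G=1$ if and only if $\Delta_e\le\Delta_{fc}$.
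\item If the FC has a BSC with $0<\rho_{fc}<\frac12$ and Eve has a Gaussian link, then $G=1$ if and only if
\begin{equation}\label{eq:hardsoft}
\frac{(1-2\rho_{fc})^2}{\rho_{fc}(1-\rho_{fc})}\ge\big(e^{\Delta_e^2}-1\big)\big(e^{\Delta_e^2}+2\big).
\end{equation}
\end{enumerate}
\end{cor}
\begin{proof}
1) Here $R=(v+k_e)/(v+k_{fc})$, which is nonincreasing in $v$ when $k_{fc}\le k_e$. Otherwise it is increasing in $v$, and $\kappa=R(\frac12)/R(0+)$ has the stated value.

2) The density of $|L|$ is proportional to $\cosh(l/2)\,e^{-l^2/(2\Delta^2)}$. Up to a positive constant, $R$ is therefore the mean of
\[
\phi(l)=\exp\{l^2(\Delta_e^{-2}-\Delta_{fc}^{-2})/2\}
\]
under the density on $l>0$ proportional to $\cosh(l/2)\,e^{-l^2/(2\Delta_e^2)}/(v+k(l))$. The derivative of this mean in $v$ is $-\mathrm{Cov}(\phi,1/(v+k))$. As $1/(v+k(l))$ is strictly increasing in $l$, the derivative has the sign of $\Delta_e-\Delta_{fc}$.

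3) Taking expectations over Eve's $k$, we have
\[
\frac{d}{dv}\frac1R=\E\left[\frac{k-k_{fc}}{(v+k)^2}\right]\ge\Big(\frac{k_{fc}}{v+k_{fc}}\Big)^2\,\E\left[\frac{k-k_{fc}}{k^2}\right],
\]
because $k/(v+k)$ increases with $k$. With $z=e^{\Delta_e^2}$, the Gaussian moment formula gives $\E k^{-1}=z-1$ and $\E k^{-2}=(z-1)^2(z+2)$. By dominated convergence, both sides of the inequality tend to $\E k^{-1}-k_{fc}\E k^{-2}$ as $v\to0$. The derivative is thus nonnegative for all $v$ exactly when this limit is nonnegative, which is \eqref{eq:hardsoft}.
\end{proof}

The introduction of \cite{NV} assumes a noisier Eve, but Proposition 2 there is stated without this ordering. Part 1 shows that the ordering cannot be omitted.

Part 3 applies when the FC takes hard decisions on a Gaussian link while Eve keeps her soft outputs. Then $\rho_{fc}=Q(\Delta_{fc}/2)$, where $Q$ is the Gaussian tail function. The advantage $\Delta_{fc}^2/\Delta_e^2$ required by \eqref{eq:hardsoft} tends to $3\pi/2$ (about $6.7$ dB) as $\Delta_e\to0$, and to $16$ (about $12$ dB) as $\Delta_e\to\infty$.

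We call Eve \emph{degraded} if her channel is the FC's channel followed by a Markov kernel. The next two examples show that this condition places no bound on $G$.

\begin{example}\label{ex:erasure}
With probability $\epsilon\in(0,1)$, both receivers obtain the bit with a flag certifying that it is correct. Otherwise, Eve sees an erasure and the FC sees the output of a BSC with crossover probability $\rho\in(0,\frac12)$. With $k=\rho(1-\rho)/(1-2\rho)^2$,
\[
R=1+\frac{1-\epsilon}{\epsilon}\cdot\frac v{v+k},\qquad G=1+\frac{1-\epsilon}{\epsilon}(1-2\rho)^2 .
\]
Thus $G\to\infty$ as Eve's channel becomes useless.
\end{example}

\begin{example}
Fix a Gaussian link to the FC. Let Eve see its output when the magnitude exceeds $T$, and an erasure otherwise. If $\pi_T$ is the probability of exceeding $T$, then \eqref{eq:sym} gives $\pi_TR\to vJ_{FC}$ pointwise as $T\to\infty$. This limit vanishes at both ends of $(0,1)$, since $J_{FC}\le\E k^{-1}<\infty$. Hence $G\to\infty$.
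\end{example}

\section{Cost of Likelihood Ratio Tests in Networks with a Shared Tolerance}\label{sec:network}

A network can meet Eve's constraint by idling some of its sensors, an option that Problem~\ref{prob:single} does not offer. We show that this does not always restore the optimality of LRTs, but that it bounds their loss in large networks. Define the efficiencies
\[
\eta=\sup_{\Gamma}\frac{D_{FC}}{D_E},\qquad \eta^L=\sup_{\partial\Gamma}\frac{D_{FC}}{D_E},
\]
where points on the diagonal are excluded. The first identity below is a binary-input form of the $\chi^2$ criterion of \cite{MP}.

\begin{lemma}\label{lem:limits}
For every observation model,
\[
\eta=\sup_sR(s)=\lim_{\alpha\to0}V(\alpha)/\alpha .
\]
Moreover, $\mathcal V_N(\alpha)$ increases to $\alpha\eta$ and $\mathcal V_N^L(\alpha)$ increases to $\alpha\eta^L$ as $N\to\infty$.
\end{lemma}
\begin{proof}
By \eqref{eq:avg}, $V(\alpha)/\alpha\le\eta\le\sup R$. For fixed $b$, the point $(b,Y(b))$ on the level curve $D_E=\alpha$ tends to the interior point $(b,b)$ of $\Gamma$ as $\alpha\to0$. Its ratio of divergences tends to $R(b)$, which proves the first assertion.

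Summing over sensors and time slots gives $\mathcal V_N(\alpha)\le\alpha\eta$ and $\mathcal V^L_N(\alpha)\le\alpha\eta^L$. Conversely, fix a point $A$ off the diagonal and let $N\ge\alpha/D_E(A)$. If each sensor uses $A$ for a fraction $\alpha/(ND_E(A))$ of the time and idles otherwise, the FC obtains $\alpha D_{FC}(A)/D_E(A)$.
\end{proof}

\subsection{Degraded Eavesdroppers}

We call a channel a \emph{hard-decision channel} if $\beta$ takes only two nonzero values, apart from a null set. Equivalently, after reduction to a sufficient statistic, it is a binary-output channel whose output may be erased independently of the input. The noiseless channel, the BSC, the Z-channel and the erasure channel are examples.

\begin{thrm}\label{thm:dich}
Fix the FC's channel.
\begin{enumerate}
\item If it is a hard-decision channel and Eve is degraded, with any output alphabet, then $V(\alpha)=V^L(\alpha)$ and $\mathcal V_N(\alpha)=\mathcal V_N^L(\alpha)$ for every observation model, every $N$ and every $\alpha>0$.
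\item If it is not a hard-decision channel, there is a degraded Eve against whom $\eta^L<\eta<\infty$ for every observation model. Consequently, each model has an $\alpha_0>0$ such that
\[
V(\alpha)>\mathcal V_N^L(\alpha)\qquad\text{for all }0<\alpha<\alpha_0\text{ and all }N.
\]
\end{enumerate}
\end{thrm}

In the second case, at small tolerances, one sensor that flips its bits outperforms any number of sensors that use LRTs.

\begin{proof}
\emph{Part 1.} Since $\E\beta=0$, the two nonzero values at the FC satisfy $\beta_-<0<\beta_+$, and \eqref{eq:J} reduces to
\[
J_{FC}=\frac{K}{(1+\beta_-\sigma)(1+\beta_+\sigma)}
\]
for a constant $K>0$. Eve's $\beta$ is a conditional expectation of the FC's, so it lies in $[\beta_-,\beta_+]$. By Lemma~\ref{lem:J}, the positive function $1/R$ is concave. Hence $\kappa=1$, and Part 1 of Theorem~\ref{thm:gain} applies to every operating point in use.

\emph{Part 2.} Appendix~\ref{app:eve} constructs a degraded Eve for whom $R$ is bounded and
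\begin{equation}\label{eq:peak}
R(\tfrac12)>\max\Big\{\limsup_{s\to0}R(s),\ \limsup_{s\to1}R(s)\Big\}.
\end{equation}
Fix an observation model. By \eqref{eq:edge} and Lemma~\ref{lem:J}, the ratio $D_{FC}/D_E$ is continuous on $\partial\Gamma\setminus\{(0,0),(1,1)\}$. The function $R$ is analytic and nonconstant, so $R<\eta$ almost everywhere. By \eqref{eq:avg}, the ratio is then less than $\eta$ at each point of this set. By \eqref{eq:avg} and \eqref{eq:peak}, its upper limits at the two corners are also less than $\eta$. Compactness of $\partial\Gamma$ gives $\eta^L<\eta$, and the last assertion follows from Lemma~\ref{lem:limits}.
\end{proof}

\subsection{A Sharp Guarantee for All Channels}

Define
\begin{equation}\label{eq:cstar}
c_*=\max_{0<y<1}\frac{2y^2}{-\log(1-y)}=0.8145\ldots,\qquad C=\frac1{c_*}>1 .
\end{equation}
Let $y_0\approx0.7153$ be a maximizer, and put $u_0=y_0/(1-y_0)\approx2.513$. The definition of $C$ and the first-order condition at $y_0$ give
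\begin{equation}\label{eq:y0}
2Cy_0^2+\log(1-y_0)=0,\qquad 4Cy_0(1-y_0)=1 .
\end{equation}
The concavity statements of Lemma~\ref{lem:J} will reduce an arbitrary pair of channels to a two-parameter family of functions. The following proposition, proved in Appendix~\ref{app:key}, handles that family.

\begin{prop}\label{prop:key}
Let $p,q>0$ satisfy $pq^3\le1$. Define $y^*\in(0,1)$ by $y^*/(1-y^*)=u_0\sqrt{pq}$, and let
\[
h(s)=\frac{C(\sqrt p+\sqrt q)^2}{s+p(1-s)}-\frac{s+q(1-s)}{s(1-s)} .
\]
Then $h$ is first negative and then nonnegative on $(0,y^*]$, and $\int_0^{y^*}s\,h(s)\,ds\ge0$.
\end{prop}

\begin{thrm}\label{thm:const}
For every pair of binary-input channels and every observation model, $\eta^L\ge c_*\eta$. Equivalently, for every $\alpha>0$,
\[
\lim_{N\to\infty}\mathcal V^L_N(\alpha)\ \ge\ c_*\lim_{N\to\infty}\mathcal V_N(\alpha).
\]
No larger constant is valid, even if both channels are symmetric, Eve is degraded, and the sensors observe a known signal in Gaussian noise.
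\end{thrm}

\begin{proof}
\emph{The inequality.} Fix $b\in(0,1)$. By Lemma~\ref{lem:limits}, it suffices to find a point of $\partial\Gamma$ off the diagonal with $D_{FC}\ge c_*R(b)D_E$.

Let $f$ and $g$ be the tangent lines at $b$ to the positive concave functions $1/J_{FC}$ and $vJ_E$. Then
\begin{equation}\label{eq:tangent}
J_{FC}\ge1/f,\qquad J_E\le g/v,
\end{equation}
with equality at $b$. Both lines are positive on all of $[0,1]$. Indeed, if one of them vanished at an endpoint, concavity would make the corresponding function coincide with it between that endpoint and $b$. Then $sJ$ or $(1-s)J$ would be constant on an interval for one of the channels, contrary to Lemma~\ref{lem:J}. We may therefore write
\[
f(s)=f_1\,[s+p(1-s)],\qquad g(s)=g_1\,[s+q(1-s)],
\]
with $f_1,g_1,p,q>0$. Exchanging the input labels preserves $\partial\Gamma$ and replaces $(b,p,q)$ by $(1-b,1/p,1/q)$. So we may assume that $pq^3\le1$.

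In terms of the odds $\omega=s/(1-s)$, we have $fg/v=f_1g_1(\omega+p)(\omega+q)/\omega$. Its minimum is $f_1g_1(\sqrt p+\sqrt q)^2$, attained at $\omega=\sqrt{pq}$, and its value at $s=b$ is $1/R(b)$. Hence
\[
\Lambda:=Cf_1g_1(\sqrt p+\sqrt q)^2\le C/R(b).
\]
With $h$ and $y^*$ as in Proposition~\ref{prop:key}, \eqref{eq:tangent} gives $\Lambda J_{FC}-J_E\ge g_1h$.

The point $(y^*,y^*)$ is interior to $\Gamma$ and the point $(0,y^*)$ is not. Thus $(x,y^*)\in\partial\Gamma$ for some $0\le x<y^*$. At this LRT,
\[
\Lambda D_{FC}-D_E\ \ge\ g_1\int_0^{y^*}\frac{(s-x)_+}{s}\;s\,h(s)\,ds\ \ge\ 0,
\]
by Proposition~\ref{prop:key} and Lemma~\ref{lem:cross}, because $(s-x)_+/s$ is nondecreasing. Therefore $D_{FC}/D_E\ge1/\Lambda\ge c_*R(b)$.

\emph{Sharpness.} Consider the function $m(x,y)=2(y-x)^2/d(x,y)$. By \eqref{eq:rep} for the noiseless channel, it is a weighted average of $4s(1-s)$ between $x$ and $y$. It extends continuously to $[0,1]^2$, with value $4x(1-x)$ on the diagonal and value $0$ on the edges $y=0$ and $y=1$. On the edges $x=0$ and $x=1$, its maximum is $c_*$.

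Take $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\theta,1)$. Every point of $\partial\Gamma$ is within distance $Q(\theta/2)$ of the boundary of the square. Hence $M_\theta=\max_{\partial\Gamma}m$ satisfies $\limsup_{\theta\to\infty}M_\theta\le c_*$.

Now use the channels of Example~\ref{ex:erasure}. Eve's divergence is $\epsilon\,d(x,y)$. The BSC has Fisher information at most $1/k$, so its output divergence is at most $(y-x)^2/(2k)$. It follows that
\[
\eta^L\le1+\frac{1-\epsilon}{\epsilon}\cdot\frac{M_\theta}{4k},\qquad
\eta=1+\frac{1-\epsilon}{\epsilon}\cdot\frac1{1+4k}.
\]
Letting $\epsilon\to0$, then $k\to\infty$, and then $\theta\to\infty$ shows that the infimum of $\eta^L/\eta$ is at most $c_*$.
\end{proof}

\subsection{Discussion}

The proof of Theorem~\ref{thm:const} yields a design rule. Suppose that $R$ attains its maximum at $b\in(0,1)$. By tangency, $fg/v$ is then stationary at $b$, so $\sqrt{pq}=b/(1-b)$. If $pq^3\le1$, the guarantee is met by the LRT with
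\[
\frac{y}{1-y}=u_0\,\frac b{1-b}.
\]
Otherwise, it is met by the LRT of reversed polarity, with $u_0$ replaced by $1/u_0$. In both cases, the polarity and the probability $y$ depend on the channels alone. The observation model enters only through the threshold that realizes $y$ and through the fraction of time for which the sensors are active.

Theorem~\ref{thm:const} also covers the case $\eta=\infty$. For any observation model, LRTs can make the ratio $D_{FC}/D_E$ arbitrarily large if and only if $R$ is unbounded. This identifies all pairs of binary-input channels that have the unbounded ratio found in \cite{Guo15} for noiseless links to the FC.

\section{Conclusion}\label{sec:conclusion}

We compared LRTs with general binary quantizers under a constraint on Eve's KL divergence, for arbitrary binary-input channels. At a single sensor with the usual polarity, the worst-case loss is the factor $\kappa$ in \eqref{eq:kappa}. Degradedness of Eve's channel rules out a loss precisely when the FC has a hard-decision channel. In large networks of identical sensors with a fixed total tolerance, time-shared LRTs of suitable polarity retain the sharp fraction $0.8145\ldots$ of the optimum.

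Two related quantities remain undetermined: the worst-case loss at a fixed network size with time sharing, and the worst-case single-sensor loss over asymmetric channels when both polarities are allowed. Theorem~\ref{thm:gain} bounds each of them by $\kappa$.

\appendices

\section{Proof of Lemma \ref{lem:J}}\label{app:J}

Write $w_s=1+\beta\sigma$. Since $\E\beta=0$ and $W_0\ne W_1$, the variable $\beta$ takes each sign with positive probability. In particular, $J>0$. The series $J=4\sum_{n\ge0}(-\sigma)^n\E\beta^{n+2}$ converges for $|\sigma|<1$, so $J$ is analytic. The function
\[
\frac s{w_s}=\frac1{w_0(1-s)/s+w_1}
\]
is nondecreasing, and it is strictly increasing when $\beta<0$. Hence $sJ(s)$ is strictly increasing. The statement about $(1-s)J(s)$ follows by exchanging the input labels.

For the second part, we have $D(W_x\|W_y)=\E[w_x\log(w_x/w_y)-w_x+w_y]$, and
\[
\frac{\partial}{\partial s}\Big[w_x\log\frac{w_x}{w_s}-w_x+w_s\Big]=\frac{4\beta^2(s-x)}{w_s}.
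\]
Integrating from $x$ to $y$ and applying Tonelli's theorem gives \eqref{eq:rep}. For $s$ between $x$ and $y$, the first part gives $|s-x|J(s)\le J(y)$. Continuity follows by bounded convergence.

For the third part, the Cauchy-Schwarz inequality gives
\[
1/J(s)=\min\{\E[\phi^2w_s]:\phi\text{ bounded},\ \E[2\beta\phi]=1\},
\]
with the minimum attained at $\phi=2\beta/(w_sJ(s))$. A minimum of affine functions of $s$ is concave. Finally, for $\beta\in[\beta_-,\beta_+]$,
\[
\frac{\partial^2}{\partial\sigma^2}\,\frac{(1+\beta_-\sigma)(1+\beta_+\sigma)}{1+\beta\sigma}
=\frac{2(\beta-\beta_-)(\beta-\beta_+)}{(1+\beta\sigma)^3}\le0 .
\]
Averaging these concave functions with weight $4\beta^2$ proves the remaining claim. The choice $\beta_\pm=\pm1$ gives the concavity of $vJ$. \hfill$\square$

\section{Construction of the Eavesdropper in Theorem \ref{thm:dich}}\label{app:eve}

Let $\nu$ be the law of the FC's $\beta$, weighted by $4\beta^2$, so that $J_{FC}=\int(1+\beta\sigma)^{-1}d\nu$. As the channel is not a hard-decision channel, the support of $\nu$ has at least three points. Let $\psi$ be the monic quadratic orthogonal to $1$ and $\beta$ in $L^2(\nu)$. Then $\int\psi^2d\nu>0$. Like any orthogonal polynomial, $\psi$ has its zeros in the interior of the convex hull of the support, so $\psi(\beta)=(\beta-\zeta_1)(\beta-\zeta_2)$ with $\zeta_1,\zeta_2\in(-1,1)$.

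The difference between $1/(1+\beta\sigma)$ and its linear interpolant at $\beta=\zeta_1,\zeta_2$ is
\[
\frac{\sigma^2\psi(\beta)}{(1+\zeta_1\sigma)(1+\zeta_2\sigma)(1+\beta\sigma)} .
\]
By orthogonality,
\begin{equation}\label{eq:orth}
\int\frac{\psi\,d\nu}{1+\beta\sigma}=\frac{\sigma^2B(\sigma)}{(1+\zeta_1\sigma)(1+\zeta_2\sigma)}\ge\frac{\sigma^2}4B(\sigma),
\qquad B(\sigma):=\int\frac{\psi^2\,d\nu}{1+\beta\sigma}.
\end{equation}

We next compare $B$ with $J_{FC}$. Choose $r$ with $\max_i|\zeta_i|<r<1$. On $r\le|\beta|\le1$, the function $\psi^2$ is bounded away from zero, so this range contributes at most a constant multiple of $B(\sigma)$ to $J_{FC}$. The range $|\beta|<r$ contributes at most $\nu([-1,1])/(1-r)$, while $B(\sigma)\ge\frac12\int\psi^2d\nu>0$. Hence $B\ge c_1J_{FC}$ for a constant $c_1>0$ that does not depend on $\sigma$.

Fix $c_2>0$ so small that $\phi=1+c_2\psi$ is positive on $[-1,1]$. For small $\epsilon>0$, let Eve see the FC's output with probability $\epsilon\phi(\beta)$, and an erasure otherwise. This Eve is degraded, and
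\[
J_E=\epsilon\int\frac{\phi\,d\nu}{1+\beta\sigma}+\frac{4\epsilon^2(\E[\beta\phi])^2}{1-\epsilon\,\E[\phi\,(1+\beta\sigma)]}.
\]
The second term is the contribution of the erasure symbol. It is nonnegative and of order $\epsilon^2$. With $c_3=c_1c_2/4$, which does not depend on $\epsilon$, Equation \eqref{eq:orth} gives
\[
\frac1{\epsilon R(s)}\ge1+c_3\sigma^2\quad\text{for all }s,\qquad\qquad
\frac1{\epsilon R(\frac12)}=1+O(\epsilon).
\]
Thus $R\le1/\epsilon$, and \eqref{eq:peak} holds once $\epsilon$ is small enough. \hfill$\square$

\section{Proof of Proposition \ref{prop:key}}\label{app:key}

Put $\tau=\sqrt{pq}$ and $t=(q/p)^{1/4}$, so that $p=\tau t^{-2}$ and $q=\tau t^2$. The assumption $pq^3\le1$ becomes $t\le1/\tau$. Let $\delta=(t-1/t)^2$, and note that $(\sqrt p+\sqrt q)^2=\tau(\delta+4)$.

With $\omega=s/(1-s)$, we have
\[
s\,h(s)\,ds=\frac{C(\sqrt p+\sqrt q)^2\omega-(\omega+p)(\omega+q)}{(\omega+p)(1+\omega)^2}\,d\omega .
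\]
The substitution $\omega=\tau u$ maps $0<s\le y^*$ onto $0<u\le u_0$ and gives
\begin{equation}\label{eq:sub}
s\,h(s)\,ds=\frac{n(u)\,du}{(u+t^{-2})(u+1/\tau)^2},\qquad
n(u)=\big[4C+(C-1)\delta\big]u-(1+u)^2 .
\end{equation}
The quadratic $n$ is concave and $n(0)=-1$. The second identity in \eqref{eq:y0} reads $4Cu_0=(1+u_0)^2$, so $n(u_0)=(C-1)\delta u_0\ge0$. This proves the assertion about the sign of $h$.

Since $t\le1/\tau$, the function $(u+t)^2/(u+1/\tau)^2$ is positive and nondecreasing. By \eqref{eq:sub} and Lemma~\ref{lem:cross}, it remains to prove that
\begin{equation}\label{eq:goal}
\int_0^{u_0}\frac{n(u)\,du}{(u+t^{-2})(u+t)^2}\ge0 .
\end{equation}

The denominator equals $(1+u)^3+a_2u^2+a_1u$, where
\[
a_2=2t+t^{-2}-3=\delta-(t-1)^2,\qquad a_1=t^2+2t^{-1}-3=\delta-(t^{-1}-1)^2 .
\]
Both coefficients are nonnegative by the inequality of arithmetic and geometric means, and both are at most $\delta$. Put $w=u/(1+u)^2\le\frac14$. The denominator can then be written as $(1+u)^3(1+\xi)$, where $0\le\xi\le\delta w$. Because $4Cw-1\le C-1$ and $C>1$,
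\[
(4Cw-1)(1+\xi)\le4Cw-1+(C-1)\delta w=\frac{n(u)}{(1+u)^2}.
\]
The integrand in \eqref{eq:goal} is therefore at least $(4Cw-1)/(1+u)$. With $z=u/(1+u)$, we obtain
\[
\int_0^{u_0}\frac{4Cw-1}{1+u}\,du=\int_0^{y_0}\Big(4Cz-\frac1{1-z}\Big)dz=2Cy_0^2+\log(1-y_0)=0,
\]
by the first identity in \eqref{eq:y0}. This proves \eqref{eq:goal}. \hfill$\square$

\end{document}
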